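# Compatibility, $k$-monotonicity, and the price of a separator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the *running intersection property* (RIP), pairwise compatible coherent lower previsions always have a coherent joint. We ask how much of the monotonicity of the marginals, in Choquet's sense, a joint can retain. On finite possibility spaces, the answer depends on the number of states of the separators. Define the *load* of a marginal as the sum, over its maximal separators, of their numbers of states minus one. We prove that a $k$-monotone joint exists if the order of monotonicity of each marginal exceeds its load by at least $k+1$, however many marginals there are. As a worst-case bound, this is optimal at every positive load when $k\ge3$, and within one of optimal when $k=2$. If all the marginals but one are belief functions, then the optimal bound is one lower, for every $k\ge 2$. We also show that, among the families of 2-monotone models closed under relabelling of states, belief functions are maximal with the property that RIP delivers a joint within the family. Finally, all pairs of 2-monotone extensions of a given model of the separator have a 2-monotone joint if and only if that model is precise.

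*Keywords:* Compatibility; marginal problem; running intersection property; $k$-monotone lower probabilities; belief functions; Möbius inverse; submodular functions; imprecise probability.

## 1. Introduction

### What does a compatible joint inherit?

*The marginal problem within a family of models*

Imagine that one expert describes the variables $(X_1,X_2)$, another describes $(X_2,X_3)$, and they agree about $X_2$. If their models are probabilities, then both are marginals of a single joint. The same is true of any number of experts who agree in pairs, as long as their sets of variables satisfy the running intersection property [1, 9, 17].

Miranda and Zaffalon [13, Theorem 2 and Corollary 4] extended this result to coherent sets of desirable gambles and coherent lower previsions; see also [3]. They point out in [13, Section 2.3] that their joint, obtained by natural extension, may fall outside the family to which the marginals belong. This leaves undecided whether some other joint stays inside it.

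The issue matters for Choquet's hierarchy of $k$-monotone models [5]. At its second level, lower expectations can already be computed by a Choquet integral; at its top we find the belief functions. We therefore ask: *how monotone must the marginals be for a $k$-monotone joint to exist?*

*Earlier work*

Positive answers are known in two situations. For belief functions, RIP and pairwise compatibility yield a joint that is again a belief function [15], and it can be obtained by composition [8, 16]. For disjoint sets of variables, Bérczi, Gehér, Imolay, Lovász, Maga and Schwarcz [2, Theorem 3.3] proved that any two increasing submodular functions that vanish at the empty set have an increasing submodular coupling. In our terms, two 2-monotone marginals with no variable in common have a 2-monotone joint.

Matroid theory gives a warning about shared variables: two extensions of a polymatroid need not have a common extension [12, 14]. That some 2-monotone marginals have no 2-monotone joint is therefore to be expected. Those works, however, enlarge a ground set instead of refining its states, and they do not consider higher orders of monotonicity. We know of no earlier bound on the order that is lost across a separator.

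### Outline of the paper and main results

Section 2 contains the definitions and a counterexample on three binary variables. Possibility spaces are finite except in Appendix A.2.

In Section 3 we bound the loss by a local quantity, the load of each marginal (Theorem 2), and show that the bound cannot be lowered when $k\geq3$ (Theorem 3). For instance, let three or more marginals overlap in just one variable, with $s\ge2$ states. For $k\ge3$, the least order that always guarantees a $k$-monotone joint is exactly $k+s$.

In Section 4 we surround one marginal with belief functions. Theorem 4 gives a necessary and sufficient condition for a $k$-monotone joint always to exist. We deduce that the losses caused by disjoint separators add up, that no finite order guarantees a 2-monotone joint for all separators, and that belief functions are a maximal family.

In Section 5 we fix the model of the separator. Theorem 7 shows that it always preserves 2-monotonicity if and only if it is precise.

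Section 6 concludes. Appendix A has additional remarks, and Appendix B has the proofs.

## 2. Compatibility of $k$-monotone models

### 2.1. $k$-monotone lower probabilities

Let $\Omega$ be finite, and let $Q$ be a real function on its subsets with $Q(\emptyset)=0$. Its *Möbius inverse* is the unique $m$ such that $Q(A)=\sum_{F\subseteq A}m(F)$ for all $A$. We call $m(F)$ the *mass* of $F$, and say that $F$ is *focal* if $m(F)\ne0$. Masses may be negative. For a family $\mathcal F$ of sets we write $m(\mathcal F):=\sum_{F\in\mathcal F}m(F)$. The families we need most are the *intervals* $[C,D]:=\{F: C\subseteq F\subseteq D\}$.

Definition 1 (**$k$-monotonicity**). *Let $k\ge2$. We say that $Q$ is* $k$-monotone, *or has* order *$k$, if it is non-negative and*
$$Q\Big(\bigcup_{i=1}^kA_i\Big)\ge\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}Q\Big(\bigcap_{i\in J}A_i\Big)$$
*for all $A_1,\dots,A_k\subseteq\Omega$. If also $Q(\Omega)=1$, it is a $k$-monotone* lower probability. *A* belief function *is a lower probability with non-negative masses.*

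All our lower probabilities are at least 2-monotone, and hence coherent. We use the following characterisation throughout.

**Proposition 1** (Chateauneuf and Jaffray [4]). *$Q$ is $k$-monotone if and only if $m([C,D])\ge0$ for all $C\subseteq D\subseteq\Omega$ with $|C|\le k$.*

In particular, belief functions are the lower probabilities that have every order.

### 2.2. Compatibility

Consider variables $X_j$, $j\in N$, with $N$ finite, taking values in finite non-empty spaces $\mathcal X_j$. For $S\subseteq N$, let $\mathcal X_S:=\prod_{j\in S}\mathcal X_j$, and let $\pi_S$ be the projection on $\mathcal X_S$. The space $\mathcal X_\emptyset$ has one element.

The *$S$-marginal* of $\underline P$ is $A\mapsto\underline P(\pi_S^{-1}(A))$. Its Möbius inverse is obtained by moving the mass of each $F$ to $\pi_S(F)$.

Definition 2 (**Pairwise compatibility and joints**). *Let $S_1,\dots,S_r$, with $r\ge2$, cover $N$, and let $\underline P_i$ be a lower probability on $\mathcal X_{S_i}$. These marginals are* pairwise compatible *if $\underline P_i$ and $\underline P_j$ have the same $(S_i\cap S_j)$-marginal for all $i,j$. A* joint *is a lower probability on $\mathcal X_N$ whose $S_i$-marginal is $\underline P_i$ for every $i$.*

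Definition 3 (**Running intersection property**). *The sets $S_1,\dots,S_r$ satisfy* RIP *if they can be ordered so that, for each $i\ge2$, there is some $j(i)<i$ with $S_i\cap\bigcup_{j<i}S_j\subseteq S_{j(i)}$.*

Equivalently, they can be arranged in a join tree [1]. Since any node can serve as the root, any of the sets can come first.

Example 1. Let $X_1,X_2,X_3$ be binary, and consider the values $a:=(0,0)$, $b:=(1,0)$, $c:=(0,1)$ of $(X_1,X_2)$.

- The first expert says that one of $a,b,c$ occurs, and that none has probability above $1/2$. Thus $\underline P_1$ has mass $1/2$ on each pair from $\{a,b,c\}$ and mass $-1/2$ on the triple. It is 2-monotone.
- The second says that $X_3$ is a fair coin, and that $X_3=0$ implies $X_2=0$. Thus $\underline P_2$ is the belief function for $(X_2,X_3)$ with mass $1/2$ on each of $\{(0,0)\}$ and $\{(0,1),(1,1)\}$.

They agree about $X_2$, so they have a coherent joint by [13, Corollary 4]. Suppose that they have a 2-monotone joint $\underline P$.

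The event $Z:=\{X_3=1\}$ has a precise probability. This forces $\underline P(A)=\underline P(A\cap Z)+\underline P(A\setminus Z)$ for all $A$; see Lemma 9(c). Since $\{c\}\setminus Z$ has upper probability zero, we have $\underline P(\{a,c\}\setminus Z)\le\underline P(\{a\})=0$. Hence $\underline P(\{a,c\}\cap Z)=1/2$, and likewise $\underline P(\{b,c\}\cap Z)=1/2$. Now 2-monotonicity gives $\underline P(\{c\})\ge 1/2+1/2-\underline P(Z)=1/2$, whereas $\underline P_1(\{c\})=0$. ◊

## 3. The price of a separator

Definition 4 (**Separators and load**). *The* separators *of $S_i$ are the distinct maximal members of $\{S_i\cap S_j:j\ne i\}$. The* load *of $S_i$ is*
$$\ell_i:=\sum_{R\text{ separator of }S_i}(|\mathcal X_R|-1).$$

The load depends neither on the choice of a join tree nor on the variables that occur only in $S_i$.

**Theorem 2.** *Let $k\ge2$, let $S_1,\dots,S_r$ satisfy* RIP, *and let $\underline P_1,\dots,\underline P_r$ be pairwise compatible. If $\underline P_i$ is $(k+\ell_i+1)$-monotone for every $i$, then there is a $k$-monotone joint.*

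The proof is constructive. Inside each focal set of $\underline P_i$ we select a *skeleton* of at most $\ell_i+1$ points with the same projections on the separators. Skeletons have a genuine probability distribution, so they can be glued classically. We then restore the remaining points, extending each one only through the skeletons of the other marginals. This last step is inspired by the coupling formula in [2], which varies one coordinate at a time. It prevents the losses from accumulating along the tree.

Example 2. Let the $i$-th marginal concern $(Y_{i-1},Y_i,W_i)$, where the $Y_i$ are binary. All loads are at most two. Pairwise compatible 5-monotone marginals therefore have a 2-monotone joint, whatever the length of the chain and the number of values of the $W_i$. ◊

For $k\geq3$, the construction is optimal in the worst case.

**Theorem 3.** *Let $k\ge3$ and $s\ge2$. Let $S_i:=\{0,i\}$ for $i=1,2,3$, and let $|\mathcal X_0|=s$, so that every load is $s-1$. There are finite spaces $\mathcal X_1,\mathcal X_2,\mathcal X_3$ and pairwise compatible $(k+s-1)$-monotone marginals that have no $k$-monotone joint. One of them can be taken to be a belief function.*

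## 4. One marginal among belief functions

Fix a lower probability $\underline P_0$ on $\mathcal X_{S_0}$, with Möbius inverse $m_0$. Fix also sets $R_1,\dots,R_d\subseteq S_0$ on which its marginals are belief functions.

Definition 5 (**Environment**). *An* environment *of $\underline P_0$ is a finite collection of belief functions $\underline P_1,\dots,\underline P_r$, on sets of variables $S_1,\dots,S_r$, such that $S_0,\dots,S_r$ satisfy* RIP, *$\underline P_0,\dots,\underline P_r$ are pairwise compatible, and each $S_0\cap S_j$ with $j\ge1$ is included in some $R_t$.*

Definition 6 (**Components**). *Given non-empty sets $G_t\subseteq\mathcal X_{R_t}$, $t=1,\dots,d$, the corresponding* component *of $\underline P_0$ is the set function whose Möbius inverse equals $m_0$ on $\{F:\pi_{R_t}(F)=G_t\text{ for all }t\}$ and is zero elsewhere.*

The components add up to $\underline P_0$, but they can be less monotone than their sum.

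**Theorem 4.** *Let $k\ge2$. Then $\underline P_0$ has a $k$-monotone joint with each of its environments if and only if all its components are $k$-monotone.*

The hardest environments are made of models like $\underline P_2$ in Example 1.

Definition 7 (**Disclosing extension**). *Consider a belief function on $\mathcal X_R$ with Möbius inverse $\mu$, and a new variable whose values are the non-empty subsets of $\mathcal X_R$. The* disclosing extension *is the belief function with mass $\mu(G)$ on $G\times\{G\}$ for each $G$.*

The new variable reports the focal set of the separator, and it has a precise distribution. As a result, the positive masses of one component can no longer compensate for the negative masses of another.

**Corollary 5.** *Let $k\ge2$. Consider pairwise compatible marginals on sets satisfying* RIP, *all of which except $\underline P_i$ are belief functions.*

*(a) If $\underline P_i$ is $(k+\ell_i)$-monotone, then there is a $k$-monotone joint.*

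*(b) For any $d\geq1$ and $s_1,\dots,s_d\ge2$, there is such a collection in which the separators of $S_i$ are $d$ single variables with $s_1,\dots,s_d$ states, $\underline P_i$ is $(k+\ell_i-1)$-monotone, and there is no $k$-monotone joint.*

Taking $k=2$ and $d=1$, we obtain for every $s\geq2$ an $s$-monotone marginal and a belief function that agree on their common variable but have no 2-monotone joint. In fact, any negative mass can be exposed by a suitable encoding of the states.

**Corollary 6.** *Let $\mathcal C$ be a class of 2-monotone lower probabilities on finite spaces that contains all belief functions and is closed under images by injective maps. The following are equivalent:*

*(a) Pairwise compatible marginals in $\mathcal C$, on sets satisfying* RIP, *always have a joint in $\mathcal C$.*

*(b) $\mathcal C$ is the class of belief functions.*

## 5. Separators that preserve 2-monotonicity

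So far we have only counted the states of a separator. We might hope that some models of it, such as the vacuous one, cause no loss at all. No imprecise model has this property.

**Theorem 7.** *Let $\underline P_0$ be a 2-monotone lower probability on a finite space $\mathcal X_2$. The following are equivalent:*

*(a) For all finite $\mathcal X_1,\mathcal X_3$, any two 2-monotone lower probabilities on $\mathcal X_1\times\mathcal X_2$ and $\mathcal X_2\times\mathcal X_3$ with common marginal $\underline P_0$ have a 2-monotone joint.*

*(b) $\underline P_0$ is a probability measure.*

That (b) implies (a) follows from the coupling theorem in [2]. The converse rests on two different obstructions. If some state has a positive lower probability that is smaller than its upper probability, then the mechanism of Example 1 applies.

Otherwise, we use the imprecision of the separator to force any joint to behave like a tensor product of the Vámos matroid with a uniform matroid. Las Vergnas [10] showed that such a product does not exist. Our version of that last step follows the idea of [2, Theorem 3.16], which relates tensor products to Ingleton's inequality [7].

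We can also identify the condition that takes the place of RIP for 2-monotone models.

**Corollary 8.** *Fix $S_1,\dots,S_r$. Pairwise compatible 2-monotone marginals on these sets always have a 2-monotone joint, for all finite possibility spaces, if and only if the distinct maximal sets among $S_1,\dots,S_r$ are pairwise disjoint.*

## 6. Conclusions

RIP carries both coherence and complete monotonicity from the marginals to a joint. At the finite orders in between there is a loss, which we have bounded in terms of the separators adjacent to each marginal. The bound is optimal in the worst case for $k\ge3$. With a single marginal that is not a belief function, we have found the optimal bound for every $k\ge2$.

The following questions are not settled here:

- For a 2-monotone joint at a positive load $\ell$, order $\ell+3$ suffices and order $\ell+1$ does not. We have not decided the case of order $\ell+2$ when several marginals fail to be belief functions.
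- Theorem 3 uses three marginals. For two marginals and a separator with $s\ge2$ states, our results place the required order at $k+s-1$ or $k+s$.
- Conditional assessments are treated in [13] through junction trees and coherence graphs. It would be interesting to find the counterpart of the load in that setting.

## Appendix A. Additional remarks

### Appendix A.1. Lower previsions

The $k$-monotone coherent lower previsions on all gambles are exactly the Choquet integrals of $k$-monotone lower probabilities [6]. The integral of a gamble that depends only on the variables in $S$ is determined by the $S$-marginal. Hence Definition 2 agrees with compatibility of lower previsions in [13, Section 2.2], and our results can be read in that language.

### Appendix A.2. Infinite spaces

Theorem 2 remains true if only the variables occurring in more than one $S_i$ have finite spaces, with lower probabilities defined on all events and no continuity required.

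To see this, merge the remaining variables of each $S_i$ into one, and partition its space into finitely many cells. Theorem 2 gives a joint for the coarsened marginals. Using the same focal sets and masses, it extends to a $k$-monotone lower probability on all events. Every event of $\mathcal X_{S_i}$ is measurable once the partitions are fine enough. By Tychonoff's theorem, these joints have a pointwise cluster point as the partitions are refined. It is $k$-monotone and has the required marginals.

## Appendix B. Proofs

We use the following consequence of Definition 1 without further comment. If $Q$ is $k$-monotone, $\phi$ is a map between events that preserves unions and intersections, and $Q(\phi(\emptyset))=0$, then $Q\circ\phi$ is $k$-monotone. This covers marginals and the functions $Q(\cdot\cap Z)$. The Möbius inverse of $Q(\cdot\cap Z)$ is that of $Q$ restricted to the subsets of $Z$.

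**Lemma 9.** *Let $Q$ be $k$-monotone, with Möbius inverse $m$.*

*(a) If $|C|+t\le k$, then the sets in $[C,D]$ that meet each of $A_1,\dots,A_t$ have non-negative total mass.*

*(b) If $|C|<k$ and $m([C,D])=0$, then $[C,D]$ contains no focal set. In particular, if $Q(D)=0$ then $D$ has no focal subset.*

*(c) If $Q(Z)+Q(Z^c)=Q(\Omega)$, then every focal set lies in $Z$ or in $Z^c$. In particular, if $Q(Z)=Q(\Omega)$ then every focal set lies in $Z$.*

*Proof.* (a) Order $\Omega$, and classify these sets $F$ by the least elements of $F\cap A_1,\dots,F\cap A_t$. Each class is an interval whose lower end has at most $k$ points.

(b) The map $D'\mapsto m([C,D'])$ is non-negative and increasing, by Proposition 1. It therefore vanishes on $[C,D]$, and Möbius inversion gives the claim.

(c) For any $A$, 2-monotonicity gives
$$Q(A)+Q(Z)\le Q(A\cap Z)+Q(A\cup Z),\qquad Q(A\cup Z)+Q(Z^c)\le Q(\Omega)+Q(A\setminus Z).$$
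Adding them yields $Q(A)\le Q(A\cap Z)+Q(A\setminus Z)$. Superadditivity gives equality, and we compare Möbius inverses. If $Q(Z)=Q(\Omega)$, then $Q(Z^c)=0$ and (b) applies. □

**Lemma 10.** *Suppose that a 2-monotone lower probability has as a marginal a disclosing extension of its $R$-marginal, with new variable $Z$. Then $Z$ is constant on each focal set $F$, with value $\pi_R(F)$.*

*Proof.* Each event $\{Z=G\}$ has a precise probability, so $F\subseteq\{Z=G\}$ for some $G$ by Lemma 9(c). The event $\{X_R\in Z\}$ has lower probability one, so $\pi_R(F)\subseteq G$. For $G'\subsetneq G$, the event $\{X_R\in G',Z=G\}$ has lower probability zero, so it cannot include $F$. □

The next lemma adapts the usual conditional product. We write $m_i$ for the Möbius inverse of $\underline P_i$, and
$$F_1\bowtie\dots\bowtie F_r:=\{x\in\mathcal X_N:\pi_{S_i}(x)\in F_i\text{ for all }i\}.$$

**Lemma 11.** *Assume* RIP *and pairwise compatibility. For each $i$, partition the non-empty subsets of $\mathcal X_{S_i}$ into classes such that:*

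- *the members of a class have the same projection on every $S_i\cap S_j$, $j\neq i$;*
- *each class either has positive mass or contains no focal set.*

*Then there is a probability $w$ on tuples $(\mathcal K_1,\dots,\mathcal K_r)$ of classes of positive mass with the following properties. First, the signed measure*
$$M(F_1,\dots,F_r):=w(\mathcal K_1,\dots,\mathcal K_r)\prod_{i=1}^r\frac{m_i(F_i)}{m_i(\mathcal K_i)}\qquad(F_i\in\mathcal K_i),\tag{B.1}$$
*taken as zero elsewhere, has marginals $m_1,\dots,m_r$. Second, if $w(\mathcal K_1,\dots,\mathcal K_r)>0$ and $F_i\in\mathcal K_i$ for all $i$, then $F_1\bowtie\dots\bowtie F_r$ projects onto each $F_i$.*

*Proof.* The numbers $m_i(\mathcal K)$ form a probability $w_i$ on the classes. Under $w_i$, the projection on $S_i\cap S_j$ is distributed according to the Möbius inverse of the common marginal of $\underline P_i$ and $\underline P_j$.

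Follow an RIP order. Draw $\mathcal K_1$ from $w_1$. For $i\ge2$, draw $\mathcal K_i$ from $w_i$, conditionally on its projection on $S_i\cap S_{j(i)}$ being that of $\mathcal K_{j(i)}$. By induction, the resulting $w$ has marginals $w_i$, which gives the first property. The second also follows by induction, because the join of two sets with equal projections on their common variables projects onto both. □

*Proof of Theorem 2.* Order each $\mathcal X_{S_i}$ totally. For a non-empty $F\subseteq\mathcal X_{S_i}$, select the least point of $F\cap\pi_R^{-1}(y)$ for every separator $R$ of $S_i$ and every $y\in\pi_R(F)$. The selected points form the *skeleton* of $F$. It has the same projections on the separators as $F$. The least point of $F$ is selected for every $R$, so the skeleton has at most $\ell_i+1$ points.

Let $K$ be a skeleton. Let $\hat K$ consist of the points $x$ such that, for every separator $R$, some $x'\in K$ satisfies $x'\le x$ and $\pi_R(x')=\pi_R(x)$. The sets with skeleton $K$ are exactly those in $[K,\hat K]$. By Proposition 1 and Lemma 9(b), these intervals are classes as in Lemma 11. Take $w$ and $M$ from that lemma.

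For sets $F_i$ with skeletons $K_i$, define
$$\Phi(F_1,\dots,F_r):=\bigcup_{i=1}^rK_1\bowtie\dots\bowtie K_{i-1}\bowtie F_i\bowtie K_{i+1}\bowtie\dots\bowtie K_r.$$
When the tuple of classes has positive weight, Lemma 11 shows that $\Phi$ projects onto each $F_i$. Hence the image $m$ of $M$ under $\Phi$ is the Möbius inverse of a set function with marginals $\underline P_1,\dots,\underline P_r$.

It remains to show that $m([C,D])\ge0$ when $|C|\le k$. Fix a tuple of classes $[K_i,\hat K_i]$ with positive weight. For $x\in\mathcal X_N$, put $J(x):=\{i:\pi_{S_i}(x)\notin K_i\}$. There are three possibilities:

- If $J(x)=\emptyset$, then $x$ always belongs to $\Phi$.
- If $J(x)=\{i\}$, then $x\in\Phi$ exactly when $\pi_{S_i}(x)\in F_i$.
- If $|J(x)|\ge2$, then $x$ never belongs to $\Phi$.

The tuples in these classes with $C\subseteq\Phi\subseteq D$ therefore form either the empty set or a product of intervals $\prod_i[K_i\cup C_i,D_i]$, where $|C_i|\le|C|$. Since $|K_i\cup C_i|\le\ell_i+1+k$, each factor has non-negative mass under $m_i$. By (B.1), the product has non-negative mass under $M$. Summing over the tuples of classes completes the proof. □

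For Theorem 3 we need models whose joints are very constrained. Fix $k\geq3$. Let $b(0):=0$ and $b(t):=\binom{t-1}{k-1}$ for $t\ge1$. For $n>k$, define on $[n]:=\{1,\dots,n\}$
$$\beta_n(U):=b(|U|)/b(n).$$
The forward differences of $b$ of order less than $k$ are non-negative, while $\Delta^kb(t)$ is one for $t=0$ and zero otherwise. Hence $\beta_n$ is $k$-monotone. Its mass on $U$ is $(-1)^{|U|-k}/b(n)$ if $|U|\ge k$, and zero otherwise.

We identify a subset $Z$ of $Y\times[n]$ with its tuple of sections $(Z_1,\dots,Z_n)$. Given a signed measure $\sigma$ on such tuples and disjoint $J,J'\subseteq[n]$, write
$$\sigma_Z(J,J'):=\sigma\big(\{F:F_j\subseteq Z_j\text{ for }j\in J,\ F_j\not\subseteq Z_j\text{ for }j\in J'\}\big),\qquad\sigma_Z(J):=\sigma_Z(J,\emptyset).$$

**Lemma 12.** *Let $Q$ be a $k$-monotone lower probability on a finite space $Y\times[n]$, with marginal $\beta_n$. There is a signed measure $\sigma$ of total mass one on the $n$-tuples of non-empty subsets of $Y$ such that, for all $Z$:*

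*(a) $b(n)Q(Z)=\sum_{|J|\ge k}(-1)^{|J|-k}\sigma_Z(J)=\sum_F\sigma(F)\,b(|\{j:F_j\subseteq Z_j\}|)$.*

*(b) If $Z_{j_0}=Y$, then $b(n)Q(Z)$ is the sum of $\sigma_Z(J)$ over all $J\subseteq[n]\setminus\{j_0\}$ with $|J|=k-1$.*

*(c) $\sigma_Z(J,J')\ge0$ whenever $|J|\le k$.*

*If $Q$ is invariant under permutations of $[n]$, then so is $\sigma$.*

*Proof.* Let $m$ be the Möbius inverse of $Q$, and fix $j\in[n]$. Let $\mathcal H$ be the family of sets with at least $k$ non-empty sections other than the $j$-th. Then $m(\mathcal H)=0$, because under $\beta_n$ the masses of $U$ and $U\cup\{j\}$ cancel when $j\notin U$ and $|U|\ge k$.

Let $C$ consist of $k$ points in distinct sections other than the $j$-th, and let $D\supseteq C\cup(Y\times\{j\})$. List the points outside the $j$-th section: first those outside $D$, then those of $C$, then the rest. Given $F\in\mathcal H$, ask for each point in turn whether it belongs to $F$. Skip the sections that have already given a positive answer, and stop at the $k$-th positive answer.

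The sets that give the same answers form an interval whose lower end has $k$ points. These intervals partition $\mathcal H$, they have non-negative masses, and $[C,D]$ is one of them. Hence $m([C,D])=0$. Möbius inversion in $D$ gives
$$m(W)=-\sum_{\emptyset\ne U\subseteq Y}m\big(W\cup(U\times\{j\})\big)$$
whenever $W_j=\emptyset$ and $W$ has at least $k$ non-empty sections.

Define $\sigma:=(-1)^{n-k}b(n)\,m$ on the sets with no empty section; its total mass is one. Let $J$ index the non-empty sections of a set $W$. If $|J|\ge k$, iterating the last identity gives
$$b(n)\,m(W)=(-1)^{|J|-k}\sigma(\{F:F_j=W_j\text{ for }j\in J\}).$$
If $|J|<k$, then $m(W)=0$ because $Q(Y\times J)=0$. Summing over $W\subseteq Z$ proves (a). For (b), note that if a set of $t$ indices contains $j_0$, then $b(t)$ counts its $(k-1)$-subsets that avoid $j_0$.

For (c), choose $J^+\supseteq J$ with $|J^+|=k$. Start from the event with sections $Z_j$ for $j\in J'$ and $\emptyset$ otherwise. Consider the $k$ moves that enlarge the $j$-th section to $Z_j$ for $j\in J$, and to $Y$ for $j\in J^+\setminus J$. Take the mixed difference of (a) along these moves. On the left we get a non-negative number, by Lemma 9(a). On the right, the formula for $\Delta^kb$ gives $\sigma_Z(J,J')$. □

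For $j\notin J\cup J'$, we have
$$\sigma_Z(J,J')=\sigma_Z(J\cup\{j\},J')+\sigma_Z(J,J'\cup\{j\}).$$
By (c), deleting an index from $J$ cannot decrease $\sigma_Z(J,J')$ when $|J|\le k$. Nor can deleting one from $J'$ when $|J|\le k-1$. Moreover, let $|J|\le k-2$ and let $L$ be disjoint from $J$. Expanding $\sigma_Z(J,L)\ge0$ by two rounds of the same identity yields
$$\sum_{j\in L}\sigma_Z(J\cup\{j\})\le\sigma_Z(J)+\sum_{\substack{j,j'\in L\\ j'<j}}\sigma_Z\big(J\cup\{j,j'\},\{l\in L:l<j'\}\big).\tag{B.2}$$

**Lemma 13.** *For each $k\ge3$, there are $\nu,n>k$ such that no $k$-monotone lower probability on $[\nu]\times[n]$ has marginals $\beta_\nu$ and $\beta_n$.*

*Proof.* Put $A:=[\nu]$, with $\nu$ to be chosen. Suppose that such a $Q_n$ exists for every $n>k$. By averaging, we may assume that $Q_n$ is invariant under permutations of $A$ and of $[n]$.

*Step 1: a limit model.* Apply Lemma 12 with $Y=A$, and define
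$$g_n(Z_1,\dots,Z_{k-1}):=b(n)Q_n(Z_1,\dots,Z_{k-1},A,\emptyset,\dots,\emptyset)=\sigma_Z([k-1]).$$
This is a $k$-monotone lower probability on $A\times[k-1]$ that vanishes when some $Z_j$ is empty.

By symmetry and Lemma 12(b), $g_n(U,\dots,U)=Q_n(A,U,\dots,U)$. If we replace the $n$ sections of $(U,\dots,U)$ by $A$ one at a time, the increments of $Q_n$ are non-decreasing, by 2-monotonicity and symmetry. They add up to at most one. Hence $0\le g_n(U,\dots,U)-\beta_\nu(U)\le1/n$.

Let $g$ be a limit point of $(g_n)$. It is $k$-monotone, is invariant under permutations of $A$, has marginal $\beta_\nu$, and vanishes when some $Z_j$ is empty.

Take $U_1,\dots,U_t\subseteq V\subseteq A$. Apply (B.2) with $k-3$ sections equal to $V$, indexed by $J$, and the sections $U_1,\dots,U_t$, indexed by $L$. We can drop the second argument of the last terms. Passing to the limit and using monotonicity, we obtain
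$$\sum_{j}\beta_\nu(U_j)\le g(V,\dots,V,A,A)+\sum_{j'<j}g(V,\dots,V,U_j,U_{j'}),\tag{B.3}$$
where $V$ occurs $k-3$ times in each term.

*Step 2: the other marginal.* Apply Lemma 12 to $g$, now with $Y=[k-1]$ and index set $A$. Call the sections indexed by $A$ *rows*, and call a row *full* if it equals $Y$. Denote the resulting signed measure by $\tau$.

For $c\in Y$, put $M_c:=\{i\in A:c\notin F_i\}$. The function $g$ vanishes on all events whose rows omit $c$. By Lemma 12(a) and Möbius inversion, $\tau(M_c\supseteq J)=0$ for $|J|\ge k$. Hence $\tau(M_c=J)=0$ for those $J$. For smaller $J$, Lemma 12(c) gives $\tau(M_c=J)\ge0$. Thus $M_c$ has a genuine probability distribution, concentrated on sets with at most $k-1$ elements. By symm etry,
$$\tau(i\in M_c)\le(k-1)/\nu.\tag{B.4}$$

*Step 3: the case $k\ge4$.* Choose $v$ with $\binom vk>b(v+k-1)$; this is possible because the right-hand side has degree $k-1$ in $v$. Take $|V|=v$, and let the $U_j$ be all the $k$-subsets of $V$. Multiply (B.3) by $b(\nu)$.

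The left-hand side becomes $\binom vk$. By Lemma 12(a), the first term on the right is at most
$$b(\nu)g(V,A,\dots,A)=\sum_J\tau(M_1=J)\,b(|V\cup J|)\le b(v+k-1).$$

In each remaining term, the rows outside $V$ are empty and at most $k-1$ rows are full. Enlarge the event so that between one and $k-1$ rows of $V$ are full, and each other row of $V$ omits exactly one element. In Lemma 12(b), every non-zero summand then involves only rows of $V$, at least one of which is not full. By (B.4), the term is at most $\binom{v-1}{k-1}(k-1)/\nu$. The number of terms does not depend on $\nu$, so (B.3) fails for large $\nu$.

*Step 4: the case $k=3$.* Let $\nu=q^2$, with $q$ prime, and identify $A$ with $\mathbb F_q^2$. Let the $U_j$ be the graphs of $2q^2$ distinct polynomials of degree at most two. They have $q$ points each, and any two share at most two points.

As $q\to\infty$, the left-hand side of (B.3) tends to two. The first term on the right is one. There are fewer than $2q^4$ other terms, and $b(\nu)\sim q^4/2$. It is therefore enough to prove that $b(\nu)g(U_j,U_{j'})\le10/q$.

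Write $\tau_{cc'}:=\tau(i\in M_c,\,i'\in M_{c'})$ for $i\ne i'$. Since $|M_c|\le2$, we have $\tau_{cc}\le1/\binom\nu2$. Apply (B.2) to $\tau$, with $J$ consisting of one row equal to $Y\setminus\{1\}$, and $L$ of $q$ rows equal to $Y\setminus\{2\}$. In the last terms, delete first the index in $J$ and then the second argument. This gives
$$q\,\tau_{12}\le\frac2\nu+\binom q2\tau_{22}\le\frac3\nu.$$
Hence every $\tau_{cc'}$ is at most $3/q^3$.

The event $(U_j,U_{j'})$ has at most $2q$ non-empty rows, of which at most two are full. If none is full, make one of them full. In Lemma 12(b), at most $2q$ pairs involve a second full row, and each contributes at most $2/\nu$. There are at most $2q^2$ other pairs of non-empty rows, and each contributes at most $3/q^3$. The total is at most $10/q$. □

*Proof of Theorem 3.* Take $\mathcal X_1:=[\nu]$ and $\mathcal X_2:=[n]$ from Lemma 13. Let $\mu_1,\mu_2$ be the Möbius inverses of $\beta_\nu,\beta_n$. Write $\mathcal X_0=\{0\}\cup H$, with $|H|=s-1$.

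For $i=1,2$, non-empty $U\subseteq\mathcal X_i$ and $G\subseteq H$, put $F(U,G):=(\{0\}\times U)\cup(G\times\{1\})$. Define $\underline P_i$ by the masses
$$m_i(F(U,H)):=\varepsilon\mu_i(U),\qquad m_i(F(U,G)):=\delta_i:=\frac{1-\varepsilon}{(2^{s-1}-1)(2^{|\mathcal X_i|}-1)}\quad(G\ne H),$$
where $\varepsilon>0$ is small enough that $\varepsilon\sum_U|\mu_i(U)|\le\delta_i$ for both $i$.

To check that $\underline P_i$ is $(k+s-1)$-monotone, take an interval $[C,D]$ with $|C|\le k+s-1$. We may assume that it contains some $F(U,H)$.

- If $H\times\{1\}\subseteq C$, then its mass is $\varepsilon\mu_i([C_0,D_0])$ for some $C_0,D_0$ with $|C_0|\le k$.
- Otherwise, it contains $F(U,H\setminus\{y\})$ for some $y$, whose mass $\delta_i$ outweighs all the negative ones.

In both cases the mass is non-negative. The two models have the same marginal on $\mathcal X_0$, and it is a belief function. Let $\underline P_3$ be its disclosing extension.

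Suppose that $\underline P$ is a $k$-monotone joint, and let $Q:=\underline P(\cdot\cap\{X_3=\mathcal X_0\})$. By Lemma 10, $Q$ retains exactly those focal sets of $\underline P$ that project onto $\mathcal X_0$. For $i=1,2$, its $S_i$-marginal therefore has the masses $\varepsilon\mu_i(U)$ on the sets $F(U,H)$, and no others. Then
$$Z\mapsto\varepsilon^{-1}Q\big(X_0\ne0\text{ or }(X_1,X_2)\in Z\big)$$
is a $k$-monotone lower probability with marginals $\beta_\nu$ and $\beta_n$. This contradicts Lemma 13. □

*Proof of Theorem 4.* Suppose that all the components are $k$-monotone, and fix an environment. A component has non-negative total mass, and it vanishes if that mass is zero. We can thus apply Lemma 11, with the families in Definition 6 as the classes for $\underline P_0$ and with singleton classes for the belief functions. The image of $M$ under $\Phi:=F_0\bowtie\dots\bowtie F_r$ has the required marginals.

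Let $|C|\le k$, and fix $F_1,\dots,F_r$. The condition $C\subseteq\Phi\subseteq D$ is either impossible or equivalent to $F_0\in[\pi_{S_0}(C),D_0]$ for some $D_0$. Every component gives non-negative mass to this interval, and the other factors in (B.1) are non-negative. Hence the joint is $k$-monotone.

Conversely, consider the environment formed by the disclosing extensions of the $R_t$-marginals, with distinct new variables $Z_t$. Let $\underline P$ be a $k$-monotone joint. By Lemma 10, the $S_0$-marginal of $\underline P(\cdot\cap\{Z_t=G_t\text{ for all }t\})$ is the component determined by $G_1,\dots,G_d$. That component is therefore $k$-monotone. □

*Proof of Corollary 5.* (a) Apply Theorem 4, with $R_1,\dots,R_d$ the separators of $S_i$. Fix $G_1,\dots,G_d$ and an interval $[C,D]$ with $1\le|C|\le k$. Remove from $D$ all the points $x$ with $\pi_{R_t}(x)\notin G_t$ for some $t$. If this removes a point of $C$, then the component gives mass zero to the interval.

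Otherwise, it gives the total mass of the sets in $[C,D]$ that meet every $\pi_{R_t}^{-1}(y)$ with $y\in G_t$. A point of $C$ already meets one of these fibres for each $t$, so at most $\ell_i$ conditions remain. Lemma 9(a) applies. The case $C=\emptyset$ follows by classifying sets by their least element.

(b) Take $\mathcal X_0:=[k]$ and $\mathcal X_t:=\{0,\dots,s_t-1\}$ for $t=1,\dots,d$. Let $E$ consist of the following points:

- $x^j:=(j,0,\dots,0)$, for $j\in[k]$;
- for each $t$ and each $y\in\mathcal X_t\setminus\{0\}$, the point obtained from $x^1$ by setting $X_t=y$.

Then $|E|=k+\ell$, where $\ell:=\sum_t(s_t-1)$. Put $\alpha:=1/(|E|-1)$. Assign mass $\alpha$ to each $E\setminus\{e\}$, $e\in E$, and mass $-\alpha$ to $E$. This lower probability is $(k+\ell-1)$-monotone, because an interval $[C,D]$ that contains $E$ and has $|C|<|E|$ also contains some $E\setminus\{e\}$.

Its marginal on $\mathcal X_t$ has mass $\alpha$ on each $\mathcal X_t\setminus\{y\}$ with $y\ne0$, and the non-negative remainder on $\mathcal X_t$. It is thus a belief function. The component with $G_t=\mathcal X_t$ for all $t$ has focal sets $E$ and $E\setminus\{x^j\}$, $j\in[k]$. It gives mass $-\alpha$ to $[\{x^1,\dots,x^k\},E]$. By the proof of Theorem 4, there is no $k$-monotone joint with the disclosing environment. □

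*Proof of Corollary 6.* That (b) implies (a) is the result in [15]; it also follows from Theorem 2 with $k\ge|\mathcal X_N|$.

For the converse, take a member of $\mathcal C$ on a space $E$, and identify $E$ with the unit vectors of $\{0,1\}^E$. The marginals on the binary coordinates are 2-monotone, and hence belief functions. A subset of $E$ is determined by its projections on these coordinates, so each component has at most one focal set. By (a) and Theorem 4, all the components are non-negative. So are all the masses. □

For Theorem 7 we work with upper probabilities $h(A):=1-\underline P(A^c)$. The lower probability is 2-monotone exactly when $h$ is increasing and submodular. Write
$$h(A|C):=h(A\cup C)-h(C),\qquad I(A;B|C):=h(A|C)-h(A|B\cup C),$$
omitting $C$ when it is empty. The first quantity increases with $A$ and decreases with $C$. The second is non-negative, symmetric and increasing in $A$ and $B$. It satisfies the chain rule $I(A;B\cup B'|C)=I(A;B|C)+I(A;B'|B\cup C)$. We abbreviate $W\cup\{y\}$ to $Wy$.

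*Proof of Theorem 7.* Suppose that $\underline P_0$ is a probability measure. By Lemma 9(c), each marginal is a mixture, with weights $\underline P_0(\{y\})$, of 2-monotone lower probabilities concentrated on $\{X_2=y\}$. For each $y$ of positive probability, the two terms have a 2-monotone joint by [2, Theorem 3.3], as stated in the Introduction. The mixture of these joints proves (a).

Now suppose that $\underline P_0$ is not a probability measure, and let $h_0$ be its upper probability.

*Case 1: there is a state $y$ with $0<\kappa:=\underline P_0(\{y\})<h_0(y)$.*

Choose $q$ with $\varepsilon:=h_0(y)/q\le\kappa$, and let $\mathcal X_1:=[q]$. For $A\subseteq\mathcal X_1\times\mathcal X_2$, let $U$ be its section at $y$, and let $W$ be the projection of the rest of $A$ on $\mathcal X_2$. Define
$$h_1(A):=\min\{h_0(W)+\varepsilon|U|,\ h_0(Wy)\}.$$
This is the usual free extension of a polymatroid (see [11]). It is increasing and has marginal $h_0$. It is also submodular: it is the minimum over $B\subseteq\{y\}$ of $h_0(W\cup B)+\varepsilon|U|(1-|B|)$, which is submodular in $(U,W,B)$.

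Let $\mathcal X_3:=\{0,1\}$. Define the second marginal by moving the mass $\kappa$ of $\{y\}$ to $\{(y,0)\}$, and the mass of every other $G$ to $G\times\{1\}$. Removing the mass of a singleton preserves non-negativity and supermodularity, so this marginal is 2-monotone.

Suppose that $h$ is the upper probability of a 2-monotone joint. Consider the events
$$T:=\{X_2\ne y\},\qquad A_j:=\{X_1=j,X_2=y\},\qquad B:=\{X_2=y,X_3=1\}.$$
The marginals give $I(A_j;T)=0$, $h(B|T)=0$ and $h(B)=h_0(y)-\kappa>0$. Hence
$$h(A_j\cap B)=I(A_j\cap B;T)+h(A_j\cap B|T)=0$$
for every $j$. Subadditivity then gives $h(B)=0$, a contradiction.

*Case 2: there is no such state.*

Choose $G$ minimal among the focal sets with at least two points. By Lemma 9(c), no point of $G$ has a precise probability, so all of them have lower probability zero. Thus $G$ has no proper focal subset, and $\delta:=\underline P_0(G)>0$. With $D:=G^c$, it follows that $h_0(W|D)=\delta$ for every non-empty $W\subseteq G$. Fix distinct $y,y'\in G$.

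We first reduce the problem to these two states. Let $\psi$ be an increasing submodular upper probability on a finite space $Y\times\{y,y'\}$, equal to one on both $Y\times\{y\}$ and $Y\times\{y'\}$. For $A\subseteq Y\times\mathcal X_2$, let $U,U'$ be its parts over $y,y'$, and let $W$ be the projection of the rest on $\mathcal X_2$. Writing $I_0$ and $I_\psi$ for the quantities $I$ associated with $h_0$ and $\psi$, define
$$\begin{aligned}h^\psi(A)&:=h_0(W)+\psi(U)h_0(y|Wy')+\psi(U')h_0(y'|Wy)+\psi(U\cup U')I_0(y;y'|W)\\&=(1-\psi(U\cup U'))h_0(W)+\psi(U|U')h_0(Wy)+\psi(U'|U)h_0(Wy')+I_\psi(U;U')h_0(Wyy').\end{aligned}$$
By the first expression, $h^\psi$ is increasing and submodular in $(U,U')$. By the second, it is increasing and submodular in $W$. The increment caused by adding a point $x$ to $U$ is
$$[\psi(x|U)-\psi(x|U\cup U')]\,h_0(y|Wy')+\psi(x|U\cup U')\,h_0(y|W),$$
which decreases with $W$; the same holds for $U'$. Hence $h^\psi$ is increasing and submodular. Substitution shows that its marginal is $h_0$, and that
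$$h^\psi(U\cup U'\,|\,Y\times D)=\delta\,\psi(U\cup U').\tag{B.5}$$

We apply this construction to two functions.

- Let $\mathcal X_1:=\{a,b,c,d\}$. Define the Vámos function $v$ as zero on the empty set, $1/2$ on singletons, $3/4$ on all pairs except $\{a,b\}$, and one on the remaining sets. It is increasing and submodular. Let $\psi_1$ be $v$ applied to the projection on $\mathcal X_1$.
- Let $\mathcal X_3:=\{0,1\}$, and let $\psi_2(U):=\min\{|U|,2\}/2$ on $\{y,y'\}\times\mathcal X_3$. Name its points $z_1,z_2$ over $y$, and $z_3,z_4$ over $y'$.

Suppose that $h^{\psi_1}$ and $h^{\psi_2}$ have an increasing submodular joint $h$. By (B.5), the function
$$H:=2\delta^{-1}h(\cdot\,|X_2\in D)$$
on $\mathcal X_1\times\{z_1,\dots,z_4\}$ is increasing and submodular, with marginals $2\psi_1$ and $2\psi_2$. From now on, $I$ refers to $H$. For $U\subseteq\mathcal X_1$, write $U_j:=U\times\{z_j\}$ and $\bar U:=\bigcup_jU_j$. Let $L_j:=\mathcal X_1\times\{z_j\}$.

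The second marginal gives $H(L_j)=1$ and $I(L_i;L_j)=0$ for $i\ne j$. Hence $H(U_i\cup V_j)=H(U_i)+H(V_j)$. The first marginal gives
$$H(U_1\cup U_2)=H(U_3\cup U_4)=H(\bar U)=2v(U).$$
The four numbers $H(U_j)$ thus add up to $4v(U)$, and any two add up to at most $2v(U)$. They must all equal $v(U)$. Consequently $H(\bar U|U_i\cup U_j)=0$ for $i\ne j$. It follows that
$$H(U_1\cup V_2\cup L_3)=H(\bar U\cup\bar V\cup L_3)=H((U\cup V)_1\cup L_3)=v(U\cup V)+1,$$
and so
$$I(U_1\cup V_2;L_3)=v(U)+v(V)-v(U\cup V).\tag{B.6}$$

Put $T:=\{c\}_1\cup\{d\}_2$, $A:=\{a\}_3$ and $B:=\{b\}_3$. Then $I(T;L_3)=1/4$ and $I(A;B)=0$. The set $T':=\{a,c\}_1\cup\{a,d\}_2$ includes $T$ and satisfies $H(A|T')=0$. By the chain rule and (B.6),
$$I(T;L_3|A)\le I(T';L_3|A)=I(T';L_3)-H(A)=\tfrac34+\tfrac34-1-\tfrac12=0.$$
Similarly, $I(T;L_3|B)=0$. Since $A\subseteq L_3$, we conclude that
$$\tfrac14=I(T;L_3)=I(T;A)\le I(T\cup B;A)=I(B;A)+I(T;A|B)\le I(T;L_3|B)=0,$$
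a contradiction. □

*Proof of Corollary 8.* If the maximal sets are disjoint, couple their marginals one at a time by [2, Theorem 3.3]. Pairwise compatibility takes care of the other sets.

Conversely, suppose that two distinct maximal sets overlap. If RIP fails, then there are pairwise compatible probability measures with no precise joint [17]. They have no 2-monotone joint either, since any probability dominating it would be a precise joint.

If RIP holds, link two variables when some $S_i$ contains both. Every clique of this graph is included in some $S_i$ [1, Theorem 3.4]. Its connected components cannot all be cliques, for they would then be the maximal sets. The graph therefore has an induced path on three variables. Place Example 1 on this path and give every other variable a single state. No $S_i$ contains both ends of the path, so the example determines pairwise compatible 2-monotone marginals on all the sets. They have no 2-monotone joint. □
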